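# Synchronization of Noisy Harmonic Oscillators over Balanced Time-Varying Networks: A Spanning Criterion and a Sharp Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ harmonic oscillators that follow an oscillating leader through noisy velocity coupling on a time-varying directed graph. The weights may vanish for long periods and may be unbounded. Throughout, the graph is balanced after a fixed rescaling and the noise obeys a local bound. Without time delay, and under a regularity condition on cuts of small weight, we characterize almost sure synchronization for every spring constant. Every cut must have infinite total weight, and the indicator vectors of the cuts that are not overdamped must span $\mathbb R^n$. For undelayed networks with no regularity we find the exact threshold in terms of the lengths $T_l$ of the connectivity windows and the bounds $A_l$ on the weights: it is the divergence of $\sum(A_l+\sqrt{A_lT_l})^{-1}$. For bounded regular weights, the characterization persists under small time delays.

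## 1. Introduction

Oscillators joined by dampers tend to move in unison, because the dampers remove the energy of their relative motion. When the dampers vary in time, this mechanism can fail in three ways. They may be too weak to remove the energy, they may act at the wrong moments, or they may become so strong that they freeze the oscillators in the wrong positions.

Ren [11] proved that velocity-coupled harmonic oscillators synchronize over a fixed directed graph with a spanning tree, and under slow switching among such graphs. Shang [13] added white noise and a communication delay, gave a sufficient condition for almost sure synchronization on a fixed graph, and asked how to treat time-varying topology. For neutrally stable agents over undirected graphs with bounded weights, uniform joint connectivity is treated in [15, 19, 9] and weaker connectivity in [10]. General directed switching can destroy synchronization [12, 18]. For first-order agents the answer is complete: in a cut-balanced network, consensus depends only on which links have infinite total weight [6].

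For oscillators, even a single follower is delicate. Its error satisfies $\ddot r+h(t)\dot r+kr=0$. Smith [14] proved that if $h\ge h_0>0$, then all solutions tend to zero exactly when
$$\int_0^\infty\!\!\int_0^t\exp\Big(-\int_s^th\Big)\,ds\,dt=\infty. \tag{1}$$
Hatvani, Krisztin and Totik [5] gave a discrete form of this test; see also [2, 4]. Sugie [16] obtained necessary and sufficient growth conditions on the damping for oscillators with several degrees of freedom. In a network whose links vary independently, however, the eigenvalues of the damping matrix cannot decide the question (Example 1).

This paper gives exact conditions for such networks. We assume that the graph is balanced after a fixed rescaling and that the noise obeys a local bound.

- **Theorem 1** treats zero delay, under a regularity condition that restricts only cuts of small weight. Synchronization holds if and only if every cut has infinite total weight and the cuts whose weights satisfy (1) span $\mathbb R^n$. The second condition is linear-algebraic, and it can make the outcome depend on the parity of $n$. We also identify the offsets that survive when it fails.
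- **Theorem 2** treats zero delay with no regularity, and gives the sharp threshold on connectivity windows and weights. With bounded weights, windows of length $l^2$ always suffice, while windows of length $l^{2+\varepsilon}$ need not.
- **Theorem 3** extends the criterion to small delays when the weights are bounded and regular. This answers Shang's question for that class, with noise and delay both present.

The main tool is a family of maps that merge nearly equal velocities, integrated over all scales. These are proximal maps of a fused-lasso penalty [17]. Estimate (8) is a continuous-time relative of an inequality for products of projections [7], and the use of intervals of unit total damping follows [5]. The counterexample in Theorem 2 steers a state by slowly turning a damped direction, an idea familiar from repeated quantum measurement [1].

Section 2 presents the model. Section 3 contains the theorems and their proofs, Section 4 gives examples, and Section 5 concludes.

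## 2. Problem formulation

Vertex $0$ is the leader and $1,\dots,n$ are the followers. Follower $i$ receives the velocity of vertex $j\ne i$ with weight $a_{ij}(t)\ge0$ and noise intensity $\sigma_{ij}(t)$. These functions are deterministic and measurable, the weights are locally integrable, and $a_{ii}=\sigma_{ii}=0$. The model of [13] becomes
$$\ddot x_i+kx_i+\sum_{j=0}^n\big(a_{ij}(t)+\sigma_{ij}(t)\dot W_i\big)\big(\dot x_i(t-\tau)-\dot x_j(t-\tau)\big)=0,\qquad \ddot x_0+kx_0=0,$$
in the Itô sense. Here $k>0$, $\tau\ge0$, and $W_1,\dots,W_n$ are independent Brownian motions.

Put $\omega=\sqrt k$, $r_i=x_i-x_0$, $v_i=\dot r_i/\omega$, $z=(r,v)$ and $\tilde v(t)=v(t-\tau)$. Every vector $u$ with $n$ entries is extended by $u_0=0$. Then
$$dr=\omega v\,dt,\qquad dv=-(\omega r+M\tilde v)\,dt-G(\tilde v)\,dW, \tag{2}$$
where $(Mu)_i=\sum_ja_{ij}(u_i-u_j)$, and $G(u)$ is diagonal with entries $\sum_j\sigma_{ij}(u_i-u_j)$. The network *synchronizes* if $z(t)\to0$ almost surely for every initial time and every deterministic initial state (a continuous history if $\tau>0$).

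A *cut* is a nonempty set $S$ of followers. Its indicator vector is $1_S$, and its weight is
$$h_S(t)=\sum_{i\in S}\sum_{j\notin S}a_{ij}(t),$$
where $j=0$ is included. For an interval $J$, let
$$\Gamma_S(J)=\iint_{s,t\in J,\ s<t}\exp\Big(-\int_s^th_S\Big)\,ds\,dt.$$
We call $S$ *mobile* if $\Gamma_S([0,\infty))=\infty$, and *overdamped* otherwise. Our criterion has two parts.

**(C1)** $\int_0^\infty h_S=\infty$ for every cut $S$.

**(C2)** The vectors $1_S$, with $S$ mobile, span $\mathbb R^n$.

We use the following assumptions.

**(A1)** There are constants $m_1,\dots,m_n>0$ with sum $1$ such that $\sum_{i=1}^nm_ia_{ij}(t)\le m_j\sum_{i=0}^na_{ji}(t)$ for all $j\ge1$ and all $t$.

**(A2)** There is $\theta<1$ such that $\sum_j\sigma_{ij}(t)^2/a_{ij}(t)\le\theta$ for all $i$ and $t$. Here $\sigma_{ij}=0$ whenever $a_{ij}=0$, and $0/0=0$.

**(A3)** There are $T,\varepsilon,K>0$ and a partition of $[0,\infty)$ into consecutive intervals $I_l=[t_l,t_{l+1})$, with lengths in $[T,2T]$, such that the following holds. Call $S$ *weak on* $I_l$ if $\inf_{I_l}h_S\le\varepsilon$. Then every cut that is weak on $I_l$ satisfies
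$$\sup_{I_l}h_S\le K\inf_{I_l}h_S,\qquad h_S\le K\ \text{ on } I_{l-1}\cup I_l\cup I_{l+1}.$$

**Remark 1.** Assumption (A1) holds when the graph of the followers is undirected or balanced at all times, whatever the links from the leader. It also holds for every fixed directed graph with a spanning tree rooted at the leader: take $m^T$ proportional to $(1,\dots,1)M^{-1}$.

**Remark 2.** Assumption (A3) holds in each of the following cases:

- all $h_S\ge h_0>0$, however large and irregular the weights are;
- the weights are bounded and piecewise constant, with a positive dwell time;
- the weights are locally absolutely continuous and $|\dot a_{ij}|\le \mathrm{const}\cdot a_{ij}$.

It places no bound on how long the network may remain disconnected.

## 3. Convergence analysis

Assumptions (A1) and (A2) are in force throughout this section. We use the inner product $\langle u,w\rangle=\sum_{i=1}^nm_iu_iw_i$ and its norm, with $|z|^2=|r|^2+|v|^2$. Let $\mu=\min_{1\le i\le n}m_i$. For an edge $e=\{i,j\}$ with $0\le i<j\le n$, write $u_e=u_i-u_j$. Norms and quadratic forms extend to $\mathbb C^n$ in the Hermitian way. The letter $C$ denotes constants that depend only on $n$, $k$ and the constants in the assumptions being used.

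### 3.1. Reduction to a symmetric deterministic system

**Lemma 1.** *There are locally integrable $c_e(t)\ge0$ such that $Q_t(u)=\sum_ec_e(t)u_e^2$ satisfies*
$$\langle u,Mu\rangle=Q_t(u),\qquad|\langle u,Mw\rangle|\le CQ_t(u)^{1/2}Q_t(w)^{1/2},$$
$$\Sigma(u):=\sum_im_iG_{ii}(u)^2\le2\theta Q_t(u),\qquad \mu h_S\le Q_t(1_S)\le h_S.$$

**Proof.** Put $\alpha_{ij}=m_ia_{ij}$ for $i\ge1$. Let $\alpha_{0j}\ge0$ be the difference between the two sides of (A1), and $\alpha_{00}=0$. Each row sum of $\alpha$ equals the corresponding column sum, and
$$\langle u,Mw\rangle=\sum_{i,j=0}^n\alpha_{ij}u_i(w_i-w_j).$$
The first identity follows with $c_{\{i,j\}}=(\alpha_{ij}+\alpha_{ji})/2$.

The matrix $\alpha$ is a nonnegative combination of directed cycles. Around a cycle the differences $w_i-w_j$ sum to zero, so we may subtract from $u$ its value at one vertex of the cycle. The Cauchy–Schwarz inequality, applied first on each cycle and then over the cycles, gives the second claim.

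By (A2), $G_{ii}(u)^2\le\theta\sum_ja_{ij}(u_i-u_j)^2$, which gives the third claim. The last follows from $Q_t(1_S)=\sum_{i\in S,\,j\notin S}m_ia_{ij}$. $\square$

Let $N(t)$ be the self-adjoint operator with $\langle u,Nu\rangle=Q_t(u)$. We often omit the subscript $t$. The *reference system* is
$$\dot r=\omega v,\qquad\dot v=-\omega r-Nv. \tag{3}$$
Along a solution, $\frac d{dt}|z|^2=-2Q(v)$. Hence the dissipation $D(J)=\int_JQ(v)\,dt$ is finite for $J=[0,\infty)$. The complex amplitude satisfies
$$Z=\mathrm e^{\mathrm i\omega t}(r+\mathrm iv),\qquad\dot Z=-\mathrm i\,\mathrm e^{\mathrm i\omega t}Nv. \tag{4}$$

**Lemma 2.** *Let $\tau=0$ and let $\mathcal Z$ be a subspace of $\mathbb R^{2n}$. Every solution of (2) converges almost surely to a random point of $\mathcal Z$ if and only if every solution of (3) converges to a point of $\mathcal Z$.*

**Proof.** Let $z$ solve (2). The drift of $|z|^2$ is at most $-2(1-\theta)Q(v)$. So $z$ is bounded in $L^2$ and $\mathbb E\int Q(v)<\infty$.

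Let $\zeta=(\xi,\eta)$ solve (3), and put $u=v-\eta$. The drift of $|z-\zeta|^2$ is
$$-2\langle u,Mv-N\eta\rangle+\Sigma(v)\le C\min\{Q(v),Q(\eta)\}. \tag{5}$$
For the bound by $Q(v)$, write $Mv-N\eta=Nu+(M-N)v$. For the bound by $Q(\eta)$, write it as $Mu+(M-N)\eta$ and use $\Sigma(v)\le2\theta(Q(u)^{1/2}+Q(\eta)^{1/2})^2$. In both cases Lemma 1 leaves a negative multiple of $Q(u)$, which absorbs the cross terms.

Suppose that the solutions of (2) converge as stated. Given $\zeta$, start $z$ from $\zeta(s)$ at time $s$. Then $\mathbb Ez(t)$ converges to a point of $\mathcal Z$, and $|\mathbb Ez(t)-\zeta(t)|^2\le C\int_s^\infty Q(\eta)$ for $t\ge s$. Letting $s\to\infty$ shows that $\zeta$ converges to a point of $\mathcal Z$.

Conversely, let $\mathcal Z_0\subset\mathcal Z$ be the subspace of all limits of solutions of (3). Given $z$, start $\zeta$ from $z(s)$. By (5),
$$\limsup_{t\to\infty}\mathbb E\operatorname{dist}(z(t),\mathcal Z_0)^2\le C\,\mathbb E\int_s^\infty Q(v).$$
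Since $s$ is arbitrary, this distance tends to zero in $L^2$. For deterministic $\zeta$, the process $|z-\zeta|^2+C\int_t^\infty Q(\eta)$ is a nonnegative supermartingale. Thus $|z(t)-q|$ converges almost surely for $q=0$ and for each $q$ in a basis of $\mathcal Z_0$. Consequently both the projection of $z(t)$ onto $\mathcal Z_0$ and its distance from $\mathcal Z_0$ converge almost surely. The limit of the distance must be zero. $\square$

### 3.2. Overdamped cuts

This subsection uses no regularity of the weights.

Put $m_0=2$. For $\lambda>0$, let $R_\lambda(u)$ be the minimizer $w\in\mathbb R^n$ of
$$\tfrac12|w-u|^2+\lambda\sum_{0\le i<j\le n}m_im_j|w_i-w_j|.$$
As a proximal map, $R_\lambda$ is $1$-Lipschitz. Also $R_\lambda(0)=0$ and $R_\lambda(u)=\lambda R_1(u/\lambda)$.

**Lemma 3.** *Let $z$ solve (3) and put $w_\lambda(t)=R_\lambda(v(t))$. Let $P_\lambda(t)$ be the orthogonal projection onto the space of vectors $q$ such that $q_e=0$ whenever $(w_\lambda(t))_e=0$. Then*
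$$|w_\lambda-v|\le3\lambda,\qquad\int_0^\infty|w_\lambda|\,d\lambda\le C|v|^2. \tag{6}$$
*Moreover, with $f_\lambda=-P_\lambda Nv$,*
$$\dot w_\lambda=-\omega P_\lambda r+f_\lambda\ \text{ a.e.},\qquad|f_\lambda|\le\frac{CQ(v)}\lambda,\qquad\int_0^\infty|f_\lambda|\,d\lambda\le CQ(v). \tag{7}$$

**Proof.** Write $w=w_\lambda$. The optimality conditions are
$$v_i=w_i+\lambda\sum_{j\ne i}m_js_{ij}\qquad(1\le i\le n),$$
where $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=\operatorname{sgn}(w_i-w_j)$ if $w_i\ne w_j$. Hence $|v_i-w_i|\le3\lambda$. Since $m_0=2$, the relation $w_i\neq0$ forces $|v_i|\ge\lambda$. So $w=0$ for $\lambda>\max|v_i|$. Together with $|w|\le|v|$, this gives (6).

If $i,j\ge1$ and $w_i>w_j$, then $s_{il}\ge s_{jl}$ for every $l\ne i,j$. Therefore $v_i-v_j\ge\lambda(m_i+m_j)$. Thus on every edge, $w_e\ne0$ implies $|v_e|\ge\mu\lambda$. Testing $Nv$ against unit vectors in the range of $P_\lambda$ gives
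$$|f_\lambda|\le C\sum_ec_e|v_e|\,\mathbf 1\{|v_e|\ge\mu\lambda\}.$$
Both inequalities in (7) follow.

Finally, for $q$ in the range of $P_\lambda$,
$$\langle q,v-w\rangle=\lambda\sum_{i<j}m_im_js_{ij}(q_i-q_j),$$
and only pairs with $w_i\ne w_j$ contribute. So on the set of times at which $w_0,\dots,w_n$ have a given ordering, ties included, both $P_\lambda$ and $P_\lambda v-w$ are constant. Absolutely continuous functions that agree on a measurable set have equal derivatives almost everywhere on it. There are finitely many orderings, so $\dot w=P_\lambda\dot v$ almost everywhere. $\square$

Integrating (7) and optimizing in $\lambda$, we find that solutions with $|z|\le1$ satisfy
$$|v(t)-v(s)|\le C\big(t-s+D([s,t])^{1/2}\big)\qquad(s\le t). \tag{8}$$
The constant does not depend on the size of the weights.

We need three elementary facts about $\Gamma_S$. First, if the intervals $I\subset J$ do not overlap and each has $\int_Ih_S\le1$, then
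$$\sum|I|^2\le6\,\Gamma_S(J). \tag{9}$$
Second, cut a compact interval $J$ into consecutive intervals with $\int_Ih_S=1$, allowing a smaller integral on the last one. Then
$$\Gamma_S(J)\le C\sum|I|^2. \tag{10}$$
Indeed, two intervals $I,I'$ that are $j$ places apart contribute at most $\mathrm e^{1-j}|I||I'|$.

Third, a mobile cut has $\Gamma_S([s_0,\infty))=\infty$ for every $s_0$. Otherwise $\int_s^\infty\exp(-\int_s^th_S)\,dt$ would be finite for one $s$. It would then be finite and continuous for all $s$, and $S$ would be overdamped.

For $p\in\mathbb R^n$, call $S$ *charged* if $\langle p,1_S\rangle\ne0$. Let $\Gamma_p=\sum_{S\text{ charged}}\Gamma_S$. The next lemma is the key estimate. It shows that $\Gamma_p$ bounds the motion away from the offset $p$, and is itself bounded by the dissipation while the solution stays near $p$.

**Lemma 4.** *For each $p$ there are $C_p,\varepsilon_p>0$ such that every solution of (3) with $|z|\le1$ on $J=[s,t]$ satisfies*
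$$|z(t)-(p,0)|^2\le|z(s)-(p,0)|^2+C_p\big(\Gamma_p(J)+\Gamma_p(J)^{1/2}\big). \tag{11}$$
*If also $|r-p|\le\varepsilon_p$ throughout $J$, then*
$$\Gamma_p(J)\le C_p\big(D(J)+|v(s)|^2+|v(t)|^2\big). \tag{12}$$

**Proof.** The case $p=0$ is trivial, so let $p\ne0$.

*Proof of (11).* Since $|z|$ is nonincreasing, it suffices to bound $\int_J|\langle p,v\rangle|$. Cut $J$ into consecutive intervals, each ending as soon as every charged cut has integral at least $1$ on it, and one leftover interval. On each of these intervals some charged cut has integral at most $1$. By (9), $\sum|I|^2\le6\Gamma_p(J)$. The leftover interval therefore contributes at most $C_p\Gamma_p(J)^{1/2}$.

On any other interval $I$, call $e$ *heavy* if $\int_Ic_e\ge\mu/n^2$. A component $S$ of the graph of heavy edges that avoids the leader has $\int_Ih_S<1$, so it is not charged. Hence $p$ is orthogonal to every vector whose differences vanish on all heavy edges. It follows that
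$$|\langle p,v\rangle|\le C_p\max_{e\text{ heavy}}|v_e|.$$
Each heavy edge has $|v_e|\le CD(I)^{1/2}$ at some time in $I$. By (8), $|\langle p,v\rangle|\le C_p(|I|+D(I)^{1/2})$ throughout $I$. Now integrate, sum over $I$, and use the Cauchy–Schwarz inequality with $D(J)\le1/2$.

*Proof of (12).* Only finitely many projections can occur as $P_\lambda$. Let $\beta$ be the least nonzero value of $|Pp|$ among them. Put
$$b=\frac\omega2\min_{S\text{ charged}}|\langle p,1_S\rangle|,\qquad\varepsilon_p=\min\Big\{\frac\beta2,\frac b{4\omega}\Big\}.$$
Let $\chi_\lambda=\mathbf 1\{P_\lambda p\ne0\}$ and $\nu=\int_0^\infty\chi_\lambda\,d\lambda$. On $J$ we have $\langle P_\lambda p,r\rangle\ge\frac12\beta^2\chi_\lambda$. Thus (7) gives
$$\frac d{dt}\langle p,w_\lambda\rangle\le-\tfrac12\omega\beta^2\chi_\lambda+|p||f_\lambda|.$$
Integrate over $J$ and over all $\lambda>0$. By (6) and (7),
$$\int_J\nu\le C_p\big(D(J)+|v(s)|^2+|v(t)|^2\big). \tag{13}$$

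Now let $S$ be charged, and let $I\subset J$ be an interval with $\int_Ih_S\le1$. Write $\Delta v$ for the increment of $v$ over $I$. The function $\omega\langle1_S,r\rangle$ has constant sign and modulus at least $b$. Also $\int_I|\langle1_S,Nv\rangle|\le D(I)^{1/2}$. Since $|1_S|\le1$, equation (3) gives
$$|\Delta v|\ge b|I|-D(I)^{1/2}.$$
On the other hand, $|P_\lambda r|\le\varepsilon_p+|p|\chi_\lambda$. So (6) and (7) give
$$|\Delta v|\le6\lambda+\tfrac14b|I|+\omega|p|\int_I\chi_\lambda+\int_I|f_\lambda|.$$
Compare the two bounds and integrate over $0<\lambda<b|I|/24$. This yields
$$\frac{b|I|}{24}\Big(\frac{b|I|}2-D(I)^{1/2}\Big)\le C_p\Big(\int_I\nu+D(I)\Big),$$
and hence $|I|^2\le C_p(\int_I\nu+D(I))$. Sum over the partition in (10) and over the charged cuts, and apply (13). $\square$

Define the *offset space*
$$\mathcal O=\Big\{p\in\mathbb R^n:\ \sum_{i\in S}m_ip_i=0\text{ for every mobile cut }S\Big\}.$$
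Condition (C2) says that $\mathcal O=\{0\}$.

**Lemma 5.** *(a) For every $p\in\mathcal O$ and $\gamma>0$, some solution of (3) eventually stays within $\gamma$ of $(p,0)$.*

*(b) If a solution of (3) has $v(t)\to0$, then $r(t)$ converges to a point of $\mathcal O$.*

**Proof.** (a) By scaling, assume $|p|\le1$. All charged cuts are overdamped, so $\Gamma_p([s,\infty))\to0$ as $s\to\infty$. Start from $(p,0)$ at a late time and apply (11).

(b) Assume $|z|\le1$, and let $p$ be a limit point of $r$. Take $\gamma>0$ so small that $\gamma+C_p(\gamma+\gamma^{1/2})\le\varepsilon_p^2$. Choose $s$ such that
$$|z(s)-(p,0)|^2\le\gamma,\qquad C_p\Big(D([s,\infty))+2\sup_{t\ge s}|v(t)|^2\Big)<\gamma.$$
Suppose that $\Gamma_p([s,t])=\gamma$ for some $t$. Then (11) keeps $r$ within $\varepsilon_p$ of $p$ on $[s,t]$, and (12) gives $\gamma<\gamma$. By continuity, therefore, $\Gamma_p([s,\infty))\le\gamma$. So no charged cut is mobile, which means $p\in\mathcal O$. Moreover, (11) gives
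$$\limsup_{t\to\infty}|z(t)-(p,0)|^2\le\gamma+C_p(\gamma+\gamma^{1/2}).$$
Let $\gamma\to0$. $\square$

### 3.3. The spanning criterion

We use two simple observations. The first compares two weighted undirected graphs on $\{0,\dots,n\}$. If each cut weight of the first is at most $K'$ times that of the second, then the quadratic form of the first is at most $CK'$ times that of the second. Indeed, the ends of an edge of weight $c$ in the first graph are joined in the second by a path whose edges have weight at least $c/(K'n^2)$.

The second is that, for every interval $I$ of length at least $T$ and every $q\in\mathbb C$,
$$|q|^2\le C\int_I|\operatorname{Im}(\mathrm e^{-\mathrm i\omega t}q)|^2\,dt. \tag{14}$$

**Lemma 6.** *Under (A3) and (C1), every solution of (3) has $v(t)\to0$.*

**Proof.** Assume $|z|\le1$. Put $D_l=D(I_l)$ and
$$B_l(u)=\sum_e\min\{c_e(t_l),1\}\,|u_e|^2.$$
Let $F_l$ be the span of the indicators of the cuts that are weak on $I_l$. Let $\Pi_l$ be the orthogonal projection onto $F_{l-1}+F_l+F_{l+1}$. We claim that, for $t\in I_l$,
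$$B_l(u)\le CQ_t(u),\qquad\operatorname{dist}(u,F_l)^2\le CB_l(u),\qquad Q_t(\Pi_lu)\le CB_l(u). \tag{15}$$

By (A3), each $\min\{h_S,1\}$ varies by a bounded factor on $I_l$. So the form with weights $\min\{c_e(t),1\}$ is comparable to $B_l$, which gives the first inequality.

For the second, decompose a real $u$ into its level sets as $u=\sum\pm\gamma_S1_S$. Here the $\gamma_S$ are the gaps between consecutive distinct values of $u_0,\dots,u_n$. Every edge leaving $S$ has $|u_e|\ge\gamma_S$. Hence $\gamma_S^2\le CB_l(u)$ unless $S$ is weak.

For the third, an edge with $(\Pi_lu)_e\ne0$ leaves a cut whose weight is at most $K$ on $I_l$. Thus $Q_t(\Pi_lu)\le CB_l(\Pi_lu)$. The second inequality and the bound $B_l\le C|\cdot|^2$ give $B_l(\Pi_lu)\le CB_l(u)$. This proves (15).

Define $\|q\|_l=\sup\{|\langle q,u\rangle|:B_l(u)\le1\}$, which may be infinite. Then $|q|\le C\|q\|_l$ always, and $\|q\|_l\le C|q|$ when $q\perp F_l$.

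Let $Y_l=\Pi_lZ$ on the closure of $I_l$. By (4) and (15),
$$\int_{I_l}\|\dot Y_l\|_l\le CD_l^{1/2}.$$
Also $\operatorname{Im}(\mathrm e^{-\mathrm i\omega t}Y_l)=\Pi_lv$ and $\int_{I_l}B_l(\Pi_lv)\le CD_l$. Applying (14) on each edge, we get
$$\sup_{I_l}B_l(Y_l)\le CD_l.$$

Let $X_l$ be the projection of $Z(t_l)$ onto $F_{l-1}+F_l$. The vectors $Y_l(t_l)-X_l$ and $Y_l(t_{l+1})-X_{l+1}$ are orthogonal to $F_l$. By (15), their norms are at most $CD_l^{1/2}$. Therefore
$$B_l(X_l)\le CD_l,\qquad\|X_{l+1}-X_l\|_l\le CD_l^{1/2}. \tag{16}$$

For a smooth real function $\phi$ with compact support in $\mathbb C\setminus\{0\}$, put $\Phi(X)=\sum_{i=1}^nm_i\phi(X_i)$. Its gradient has entries $\nabla\phi(X_i)$, so $B_l(\nabla\Phi(X))\le C_\phi B_l(X)$. Taylor's formula and (16) give
$$|\Phi(X_{l+1})-\Phi(X_l)|\le C_\phi D_l.$$
So $\Phi(X_l)$ converges for every $\phi$. All limit points of the bounded sequence $X_l$ thus have the same set of nonzero entries, and there are only finitely many such points. Since $X_{l+1}-X_l\to0$, the sequence has a limit $X$.

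If $X\ne0$, take $S=\{i:X_i\ne0\}$. By (16), $\sum_l\min\{h_S(t_l),1\}<\infty$. Then $S$ is weak on $I_l$ for all large $l$, and (A3) gives $\int_0^\infty h_S<\infty$. This contradicts (C1).

Hence $X=0$ and $\sup_{I_l}|Y_l|\to0$. By (15),
$$\int_{I_l}|v|^2\le\int_{I_l}|Y_l|^2+CD_l\to0.$$
Together with (8), this gives $v(t)\to0$. $\square$

We can now prove the main result.

**Theorem 1.** *Assume (A1), (A2) and $\tau=0$, and let $k>0$ be arbitrary.*

*(a) If the network synchronizes, then (C1) and (C2) hold.*

*(b) If (A3) and (C1) hold, then for every initial condition, almost surely, $v(t)\to0$ and $r(t)$ converges to a random point of $\mathcal O$. No proper subspace of $\mathcal O$ has this property.*

*In particular, under (A3) the network synchronizes if and only if (C1) and (C2) hold.*

**Proof.** By Lemma 2 it suffices to treat (3). Part (b) follows from Lemmas 5 and 6. Lemma 5(a) shows that (C2) is necessary.

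For (C1), equation (4) gives $|\frac d{dt}\langle1_S,Z\rangle|\le Ch_S|z|$. If $h_S$ is integrable, then a solution started from $(1_S,0)$ at a late time keeps $\langle1_S,Z\rangle$ away from zero. $\square$

**Remark 3.** The criterion involves neither $k$ nor the noise. For one follower, no noise and $h\ge h_0>0$, it is Smith's theorem. Overdamped cuts are harmless as long as the remaining cuts span. In particular, every single oscillator may be overdamped in a network that synchronizes.

### 3.4. Irregular switching

We now drop (A3). Let $0<\delta\le1$ and $A_l\ge1$. Partition $[0,\infty)$ into consecutive windows $J_l$ of lengths $T_l$. We say that the network is *$(\delta,A_l,T_l)$-connected* if, for every $l$:

- all weights are at most $A_l$ on $J_l$;
- each cut has $h_S\ge\delta$ on some subinterval of $J_l$ of length $\delta$.

The weights are otherwise arbitrary.

**Theorem 2.** *Let $\tau=0$ and $k>0$.*

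*(a) A $(\delta,A_l,T_l)$-connected network satisfying (A1) and (A2) synchronizes if*
$$\sum_l\frac1{A_l+\sqrt{A_lT_l}}=\infty. \tag{17}$$

*(b) There is $T_*(k)$ with the following property. For any sequences $A_l\ge1$ and $T_l\ge T_*(k)$ for which the series converges, some undirected $(1,A_l,T_l)$-connected network with two followers fails to synchronize, for every noise satisfying (A2).*

**Proof.** By Lemma 2 we work with (3).

(a) Fix a window $J$, drop the index $l$, and put $\Lambda=A+\sqrt{AT}$. We show that there is $\gamma>0$, independent of the window, such that $D(J)\ge\gamma^2/\Lambda$ whenever $|z|=1$ at the start of $J$. Then $|z|^2$ contracts by the factor $1-2\gamma^2/\Lambda$ on each window, and (17) finishes the proof.

For a unit vector $q\in\mathbb C^n$, let $\mathcal E(q)=\{e:q_e\ne0\}$. Choose $\rho(q)>0$ so small that $|Z-q|\le2\rho(q)$ implies $|Z_e|\ge\rho(q)$ on $\mathcal E(q)$. Finitely many of the open balls of radius $\rho(q)$ about $q$ cover the unit sphere. Take one that contains the initial value of $Z$. Since the cover is finite, the constants below are uniform.

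Let $J'$ be the maximal initial part of $J$ on which $|Z-q|\le2\rho$. By (4),
$$\frac d{dt}|Z-q|^2\le C\sum_{e\in\mathcal E(q)}c_e|v_e|. \tag{18}$$

Let $e\in\mathcal E(q)$ and $0<\eta\le\rho/2$, and let $\psi$ be truncation to $[-\eta,\eta]$. Almost everywhere,
$$\frac d{dt}\big[r_e\psi(v_e)\big]=\omega v_e\psi(v_e)-\mathbf 1\{|v_e|<\eta\}\big(\omega r_e^2+r_e(Nv)_e\big).$$
On $J'$, the inequality $|v_e|<\eta$ forces $r_e^2\ge\rho^2/2$. Moreover $|Nv|^2\le CAQ(v)$. Integrating and using Young's inequality, we obtain for every interval $I\subset J'$
$$\big|\{t\in I:|v_e|<\eta\}\big|\le C\big(\eta(1+|I|)+AD(J)\big). \tag{19}$$

Suppose that $D(J)<\gamma^2/\Lambda$ with $\gamma$ small. Taking $\eta=\gamma/\Lambda$ gives
$$\int_{J'}c_e|v_e|\le\frac{D(J)}\eta+CA\eta\big(\eta(1+T)+AD(J)\big)\le C\gamma.$$
By (18), $|Z-q|^2\le\rho^2+C\gamma<4\rho^2$ on $J'$. Hence $J'=J$.

Now take $S=\{i:q_i\ne0\}$ and an interval $I\subset J$ of length $\delta$ on which $h_S\ge\delta$. All edges leaving $S$ lie in $\mathcal E(q)$. By (19) with $\eta=\sqrt\gamma$, they all satisfy $|v_e|\ge\sqrt\gamma$ on a common subset of $I$ of measure at least $\delta/2$. Thus $D(J)\ge\mu\delta^2\gamma/2$. For small $\gamma$ this contradicts $D(J)<\gamma^2$.

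(b) We use the links $\{0,1\}$ and $\{1,2\}$, one at a time, with weight $A=A_l$. In this part we use the Euclidean norm. When a link is on, $N=c\,gg^T$, where
$$(c,g)=\big(A,(1,0)^T\big)\quad\text{or}\quad(c,g)=\big(2A,(1,-1)^T/\sqrt2\big).$$

We construct the schedule together with a path $\zeta=(\xi,\eta)$ satisfying $\dot\xi=\omega\eta$ and $\dot\eta=-\omega\xi-fg$. The scalar force $f$ vanishes when both links are off. Put $X=g^T\xi$ and $Y=g^T\eta$. While a link is on, every solution of (3) satisfies
$$\frac d{dt}|z-\zeta|^2=-2(g^Tv-Y)(c\,g^Tv-f)\le\frac{(cY-f)^2}{2c}. \tag{20}$$
Otherwise this derivative is zero. Call the integral of the right side the *cost*.

A *quarter turn* on a link multiplies the $g$-component of $\mathrm e^{\mathrm i\omega t}(\xi+\mathrm i\eta)$ by $\mathrm i$ and fixes the orthogonal component. We claim that if $|\zeta|=2$ initially, then for every integer $L\ge16$ a quarter turn can be made within time $2\pi(L+2)/\omega$ at cost at most $C/(A+\sqrt{AL})$.

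If $A>L$, wait until $Y=0$. Then switch the link on, with $f=-\omega X$, for time $\pi/(2\omega)$. This holds $(X,Y)$ fixed, so it makes a quarter turn. The cost is at most $C/A$.

If $A\le L$, put $\beta=\frac12\sqrt{A/L}$ and $\vartheta=\arg(X+\mathrm iY)$. In each of $L$ successive revolutions, switch the link on, with $f=-\beta\omega X$, while $\vartheta$ runs from $\alpha$ to $-\alpha$. During such a pulse,
$$\dot\vartheta=-\omega(1-\beta\cos^2\vartheta),$$
and $(X^2+Y^2)(1-\beta\cos^2\vartheta)$ is constant. So the pulse restores the modulus and increases $\omega t+\vartheta$ by
$$\int_{-\alpha}^\alpha\frac{\beta\cos^2\vartheta}{1-\beta\cos^2\vartheta}\,d\vartheta\ge\alpha\beta\qquad(0\le\alpha\le\pi/4).$$
Since $L\beta\ge2$, we can choose $\alpha\le\pi/4$ to make the total increase equal to $\pi/2$. Then $\alpha\le\pi/\sqrt{AL}$. The link is on for total time at most $4L\alpha/\omega$, and $|Y|\le C\alpha$ during that time. The cost is at most
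$$CL\alpha\Big(A\alpha^2+\frac{\beta^2}A\Big)\le\frac C{\sqrt{AL}}.$$
This proves the claim.

In each window, make quarter turns on $\{1,2\}$, $\{0,1\}$, $\{0,1\}$ and $\{1,2\}$, in that order. Up to a common factor of modulus one, the complex amplitude of $\zeta$ moves through
$$(0,2)\to(1-\mathrm i,\,1+\mathrm i)\to(1+\mathrm i,\,1+\mathrm i)\to(-1+\mathrm i,\,1+\mathrm i)\to(0,2\mathrm i).$$
At the first of these states, leave $\{0,1\}$ on for one time unit with $f=0$. At the third, do the same with $\{1,2\}$. These two steps cost nothing, and they make the network $(1,A_l,T_l)$-connected.

If $T_*(k)$ is large, the whole schedule fits in $J_l$ with $L$ comparable to $T_l$. The total cost is then at most a constant times the convergent series. By (20), a solution that agrees with $\zeta$ at a late time stays within distance $1$ of it. Since $|\zeta|=2$ at the start of every window, this solution does not tend to zero. $\square$

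**Remark 4.** For bounded weights, (17) reads $\sum T_l^{-1/2}=\infty$. The counterexample then has $0$–$1$ weights and satisfies (C1) and (C2), so (A3) cannot be removed from Theorem 1. If the short pulses are deleted, the same network synchronizes by Theorem 1, provided the unit intervals on which the links are on have been placed at least one time unit apart. Thus adding damping can destroy synchronization.

### 3.5. Time delays

**Theorem 3.** *Assume (A1)–(A3), and let the weights be bounded. For every $k>0$ there is $\tau_0>0$ such that, for $0\le\tau\le\tau_0$, the network synchronizes if and only if (C1) holds. The number $\tau_0$ depends only on $n$, $k$, the bound on the weights and the constants in (A1)–(A3).*

**Proof.** All cuts are mobile, so (C2) holds. Every $h_S$ now varies by a bounded factor on $I_l$, so $Q_t$ is comparable to $Q_{t_l}$ there. Also $Q_t(u)\le C|u|^2$ and $|Mu|^2\le CQ_t(u)$.

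Let $\tau\le T$, and let $z$ solve (2) from time $t_*$ with a history bounded by $1$. Put
$$q(t)=\mathbb EQ_t(\tilde v),\qquad d(t)=\mathbb EQ_t(v-\tilde v).$$
For $t_l-\tau\ge t_*$, put $I_l^+=[t_l-\tau,t_{l+1}]$ and $q_l=\int_{I_l^+}q$.

The amplitude $Z=\mathrm e^{\mathrm i\omega t}(r+\mathrm iv)$ satisfies $dZ=-\mathrm i\,\mathrm e^{\mathrm i\omega t}(M\tilde v\,dt+G(\tilde v)\,dW)$. Hence
$$\mathbb E|Z(t)-Z(s)|^2\le C\int_s^tq\qquad(t_*\le s\le t\le s+3T).$$
Since $\tilde v(t)=\operatorname{Im}(\mathrm e^{-\mathrm i\omega(t-\tau)}Z(t-\tau))$, inequality (14) now gives $\mathbb EQ_{t_l}(Z(s))\le Cq_l$ for all $s\in I_l^+$.

The vector $v-\tilde v$ is the imaginary part of
$$\big(\mathrm e^{-\mathrm i\omega t}-\mathrm e^{-\mathrm i\omega(t-\tau)}\big)Z(t)+\mathrm e^{-\mathrm i\omega(t-\tau)}\big(Z(t)-Z(t-\tau)\big).$$
So $d(t)\le C\tau^2q_l+C\int_{t-\tau}^tq$ on $I_l$, and therefore $\int_{I_l}d\le C\tau q_l$.

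By Lemma 1,
$$\frac d{dt}\mathbb E|z|^2=\mathbb E\big[-2\langle v,M\tilde v\rangle+\Sigma(\tilde v)\big]\le-(1-\theta)q+Cd.$$
Almost every time lies in at most two of the intervals $I_l^+$. The initial stretch has length at most $3T$ and is controlled by Gronwall's inequality. Summing over $l$, we obtain for small $\tau$
$$\sup_{t\ge t_*}\mathbb E|z(t)|^2+\int_{t_*}^\infty(q+d)\le C, \tag{21}$$
with $C$ independent of $t_*$.

In particular $\mathbb E\int(Q(v)+Q(\tilde v))<\infty$. The drift of $|z|^2$ is therefore absolutely integrable. A nonnegative continuous semimartingale whose drift has finite total variation converges almost surely [8, Theorem 1.3.9], so $|z|^2$ does.

Assume (C1), and let $\zeta$ solve (3) with $\zeta(s)=z(s)$. As in (5), the drift of $|z-\zeta|^2$ is at most $C(Q(v)+Q(\tilde v))$. By Lemmas 5 and 6, $\zeta(t)\to0$. Hence
$$\limsup_{t\to\infty}\mathbb E|z(t)|^2\le C\int_s^\infty(q+d).$$
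Letting $s\to\infty$ shows that the almost sure limit of $|z|^2$ is zero.

Conversely, let $h_S$ be integrable, and start from the constant history $(1_S,0)$. By Lemma 1,
$$\Big|\frac d{dt}\mathbb E\langle1_S,Z\rangle\Big|\le C(h_Sq)^{1/2}.$$
By (21), this expectation stays away from zero if $t_*$ is large. Since $z$ is bounded in $L^2$, it cannot tend to zero almost surely. $\square$

**Remark 5.** For constant weights, Theorem 3 gives synchronization under small noise and delay whenever there is a spanning tree rooted at the leader, as in [13]. The explicit inequality of [13] is not reproduced, and we make no attempt to optimize $\tau_0$.

## 4. Examples

**Example 1.** Let $S_0,S_1,\dots$ be a periodic sequence of cuts, and consider the complete undirected graph on $\{0,\dots,n\}$. For $l\le t<l+1$, give weight $1$ to the links with exactly one end in $S_l$. Give weight $(1+t)^2$ to all other links.

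Every cut has weight at least $1$, so (A3) and (C1) hold. On $[l,l+1)$, the cut $S_l$ has weight at most $n^2$, and every other cut has weight at least $(1+t)^2$. Hence the mobile cuts are exactly those that occur in the sequence.

Let $n\ge3$, and let the sequence run through
$$\{1,2\},\ \{2,3\},\ \dots,\ \{n,1\}.$$
Every single oscillator is overdamped. By Theorem 1, the undelayed network synchronizes **if and only if $n$ is odd**, for every $k$ and every noise satisfying (A2). For even $n$ the velocities synchronize, but the position errors converge to a multiple of $(1,-1,\dots,1,-1)$, which need not be zero.

For $n=4$, replace the sequence by $\{1,2\},\{2,3\},\{3,1\},\{1,4\}$. These cuts span, so the network now synchronizes. At each time its damping matrix differs from that of the previous network only by a relabeling of the followers. Therefore no condition on the eigenvalues of $M(t)$ can characterize synchronization.

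**Example 2.** Assumption (A1) cannot be omitted; compare [12, 18]. Take three followers with no noise or delay. All weights are $0$ or $a$, and every phase has length $\pi/(2\omega)$.

In phase $R$, each follower listens only to the leader. In phase $i$, follower $i$ listens to nobody. Its neighbors in the path $2-1-3$ listen only to $i$, and any remaining follower listens only to the leader. Repeat the sequence $R,1,R,2,R,3,R$. Then (A3), (C1) and (C2) hold.

In each phase, the difference between a listener and its source is an oscillator with damping $a$. As $a\to\infty$, its evolution over the phase converges to the map that keeps the position and sets the velocity to zero. In this limit, the position errors move through
$$(r_1,r_2,r_3)\to(0,\,r_2-r_1,\,r_3-r_1)\to(r_1-r_2,\,0,\,r_3-r_1)\to(2r_1-r_2-r_3,\,0,\,0).$$
The limiting period map has the eigenvalue $2$. So for large $a$ some errors grow exponentially.

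## 5. Conclusion

We have studied noisy harmonic oscillators over time-varying networks under the balance and noise assumptions (A1) and (A2). Without delay, and when weak cuts vary regularly, synchronization is decided by two tests on the cut weights: all their integrals diverge, and the mobile cuts span. Without regularity, the series (17) is the exact threshold in terms of connectivity windows and weight bounds. For bounded regular weights, the criterion survives small delays. The corresponding criterion for unbalanced networks and the optimal delay bound are not determined here.
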